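# Three Observations per Class Suffice for Joint Estimation of Multiple Gaussian Graphical Models with Clustered Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint estimation of $K$ Gaussian graphical models on $p$ nodes when every class has a bounded number of observations. Suppose that the covariance matrices are well conditioned and that any two values of an edge are either equal or at least $\gamma$ apart. Each edge may partition the classes in its own way, and the means and diagonal entries may vary freely. We prove that three observations per class and $(d/\varepsilon)^{O(1)}\log p$ classes determine the cluster values and proportions to accuracy $\varepsilon$. Here $d$ is the degree of the union graph, which may be as large as $p-1$, and the exponent depends only on $\gamma$ and the condition number. The clustered structure is essential. Without it, no fixed sample size identifies even the mean value of an edge. If only the edge of interest is clustered, the required number of classes jumps from polynomial to exponential at a gap that we determine exactly.

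**Keywords:** Gaussian graphical model, clustered structure, incidental parameters, screening rule, sample complexity

## 1 Introduction

A Gaussian graphical model represents conditional independences by zeros of a precision matrix. When the data come from related classes, joint estimation is meant to let the classes compensate for one another's small samples [2, 3].

Suppose that class $k=1,\dots,K$ supplies $N$ observations from $\mathcal N_p(\mu^k,\Sigma^k)$, all independent, and put $\Theta^k=(\Sigma^k)^{-1}$. Danaher et al. [2] penalize the likelihood by

$$
\mathcal P(\Theta)=\mu_1\sum_{i\ne j}\sum_k|\Theta^k_{ij}|+\mu_2\sum_{i\neq j}\sum_{k<k'}|\Theta^k_{ij}-\Theta^{k'}_{ij}|. \tag{1}
$$

Wang, Liu and Liu [1] call the resulting models clustered multiple Gaussian graphical models (cMGGMs). They give an exact screening rule and a semismooth Newton method for computing the estimator. The second term of (1) expresses the belief that each edge takes only a few values across the classes. We ask what this belief is worth statistically. If it is true, can additional classes replace observations within a class?

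Every class brings its own nuisance parameters, so this is an incidental parameter problem [4]. Existing guarantees either let $N$ grow or restrict the heterogeneity. Honorio et al. [5] recover the union graph with $N$ of order $\log K+\log p$. Tran et al. [6] allow arbitrary well conditioned classes but require $N$ to exceed three times the degree. Zhang et al. [7] need only $NK$ of order $\log p$, under incoherence and the assumption that the mean covariance is close to the inverse of a common precision matrix.

Two related lines of work treat very small samples. Botosaru and Powell [8] identify moments of random coefficients in short panels when these moments do not depend on the regressors. That restriction fails here, because $\Theta^k$ determines both the regression coefficients and the law of the regressors. Kong and Valiant [9] estimate polynomial approximations to functionals of an inverse covariance matrix. With $N$ fixed, their approach leaves a bias that does not vanish as $K$ grows.

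Throughout the paper, the parameters are deterministic and satisfy

$$
I\preceq\Sigma^k\preceq\kappa I,\qquad k=1,\dots,K, \tag{2}
$$

for some $\kappa>1$. For $\gamma\in(0,1]$, we call a node $i$ **$\gamma$-clustered** if

$$
\Theta^k_{ij}=\Theta^{k'}_{ij}\quad\text{or}\quad|\Theta^k_{ij}-\Theta^{k'}_{ij}|\ge\gamma\qquad\text{for all }j\ne i\text{ and all }k,k'.
$$

The values and the partitions are unknown. All $K$ matrices may be different, and all may be dense. Our results are the following.

1. At a clustered node, three observations per class and polynomially many classes determine the values of the incident edges and their joint frequencies (Theorem 1). No incoherence or faithfulness is assumed. If the nonzero edges have modulus at least $\gamma$, the algorithm runs in polynomial time.

2. The gap is not needed for estimating the edges that all classes share. It is enough that the pairwise differences penalized in (1) have a bounded sum at the node (Theorem 2).

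3. The polynomial dependence on the degree cannot be removed (Proposition 3), and without clustering no fixed $N$ suffices (Proposition 4). When only one edge is clustered, we find the exact gap that separates polynomial from exponential sample complexity (Theorem 5).

The main idea is that three observations per class reveal the distribution of $\Sigma^kt$ across the classes, for every fixed vector $t$. The classes whose $i$-th precision column equals $t$ are exactly those with $\Sigma^kt=e_i$, and we count them without identifying them. The residual $\Sigma t-e_i$ is the one used by CLIME [10]. Our unbiased estimator is a variant of Finney's series [11], and estimating a distribution one atom at a time is familiar from population recovery [12].

Section 2 collects basic facts, and Section 3 constructs a screening rule and two cutoff functions. Section 4 presents the algorithm and its analysis. Section 5 contains the lower bounds and the sharp threshold, and Section 6 concludes.

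**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $y_U$ for the restriction of $y$ to an index set $U$, and $\odot$ for the entrywise product. Transposes of complex vectors involve no conjugation. Constants may depend on $\kappa$ and $\gamma$, and on other parameters where stated.

## 2 Preliminaries

We fix one node and label it $1$. This section describes the residuals at that node and shows how to estimate averages of functions of them.

### 2.1 Properties of the clustered columns

Write $\Theta^ke_1=\theta^k+c^ke_1$ with $\theta^k_1=0$. By (2), $\|\Theta^k-\frac12I\|\le\frac12$, so $\|\theta^k\|\le\frac12$ and $c^k\in(0,1]$. The distinct vectors among the $\theta^k$ are called *patterns*, and $w(\theta)$ is the fraction of classes with pattern $\theta$. Let $\mathcal E$ be the union of the supports of the patterns. We assume that $\kappa$, $\gamma$ and a bound $d\ge\max\{|\mathcal E|,1\}$ are known.

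A *trial vector* is a vector $\theta$ with $\theta_1=0$, $\|\theta\|\le\frac12$ and at most $d$ nonzero entries. For $c\in[-1,2]$, its residual in class $k$ is

$$
y=y^k(\theta,c):=\Sigma^k(\theta+ce_1)-e_1=\Sigma^kh,\qquad h:=\theta-\theta^k+(c-c^k)e_1.
$$

Put $J=\{1\}\cup\mathcal E\cup\operatorname{supp}\theta$. Since $h$ is supported in $J$,

$$
\|y\|\le R:=3\kappa,\qquad\|h\|^2\le\langle h_J,y_J\rangle. \tag{3}
$$

Let $\sigma^k=\Sigma^k_{11}\in[1,\kappa]$ and $C^k=\Sigma^k-\Sigma^ke_1e_1^\top\Sigma^k/\sigma^k$. Then $C^ke_1=0$. On $e_1^\perp$, the matrix $C^k$ is the inverse of a principal submatrix of $\Theta^k$, so its eigenvalues there lie in $[1,\kappa]$. Direct substitution gives

$$
y=C^k(\theta-\theta^k)+\frac{y_1}{\sigma^k}\Sigma^ke_1,\qquad y_1=\sigma^k(c-c_0), \tag{4}
$$

where $c_0$ does not depend on $c$ and $|c_0-c^k|\le\kappa\|\theta-\theta^k\|$.

**Lemma 2.1.** *Suppose that node $1$ is $\gamma$-clustered.*

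*(a) There are at most $L:=(1+d/\gamma)^{\lfloor\gamma^{-2}\rfloor}$ patterns.*

*(b) If $\theta^*\ne\theta^k$ is a pattern, then for every $c$ some $j\in\mathcal E\cup\{1\}$ satisfies $|y^k_j(\theta^*,c)|\ge\gamma/2$.*

*Proof.* (a) Since $\|\theta^k-\theta^1\|\le1$, each pattern is obtained from $\theta^1$ by changing at most $\gamma^{-2}$ entries. All entries lie in $[-\frac12,\frac12]$, so each change can be made in at most $d/\gamma$ ways.

(b) Here $\|h\|\ge\gamma$, so $|h_1|\le\|h\|^2/\gamma$. Also $|h_j|\le h_j^2/\gamma$ for $j\ne1$. Thus $\|h\|_1\le2\|h\|^2/\gamma$, and (3) gives the claim. ∎

### 2.2 Properties of three Gaussian observations

Two orthonormal contrasts of three observations from class $k$ give independent vectors $x,x'\sim\mathcal N_p(0,\Sigma^k)$. Put $z=(x+\mathrm ix')/\sqrt2$, so that $\mathbb Ezz^\top=0$ and $\mathbb Ez\bar z^\top=\Sigma^k$.

**Lemma 2.2.** *For $\omega\in\mathbb C^p$ and $t\in\mathbb R^p$, the random variable*

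$$
\Lambda(\omega,t)=\sum_{r\ge0}\frac{\big[(\omega^\top z)(t^\top\bar z)\big]^r}{(r!)^2} \tag{5}
$$

*has mean $\exp(\omega^\top\Sigma^kt)$ and $L^2$ norm at most $\exp(2\kappa\|\omega\|\|t\|)$.*

*Proof.* By Wick's formula, the $r$-th numerator has mean $r!\,(\omega^\top\Sigma^kt)^r$. A circular complex Gaussian variable of variance $v$ has absolute $4r$-th moment $(2r)!\,v^{2r}$. By the Cauchy–Schwarz inequality, the numerator therefore has $L^2$ norm at most

$$
\sqrt{(2r)!}\,(\kappa\|\omega\|\|t\|)^r\le r!\,(2\kappa\|\omega\|\|t\|)^r .
$$

Summing over $r$ proves both claims. ∎

We say that a function $f$ on $\mathbb R^p$ has **cost** at most $V$ if there is a complex measure $\nu$ on $\mathbb C^p$ with

$$
f(y)=\int e^{\omega^\top y}\,\nu(d\omega),\qquad\int e^{7\kappa\|\omega\|}\,|\nu|(d\omega)\le V.
$$

Cost is subadditive and submultiplicative, and it bounds $|f|$ on the ball $\|y\|\le R$. A coordinate function has cost at most $e^{7\kappa}$, because $y_j=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\phi}\exp(e^{\mathrm i\phi}y_j)\,d\phi$.

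The algorithm uses only averages of the form

$$
\mathcal S_\theta[f]=\frac1K\sum_{k=1}^K\int_{-1}^2f\big(c,y^k(\theta,c)\big)\,dc .
$$

**Lemma 2.3.** *Let $f(c,\cdot)$ be real with cost at most $V$ for every $c$, its representing measure being measurable in $c$. For each trial vector $\theta$ and each $\zeta>0$, there is an estimate $\hat{\mathcal S}_\theta[f]$ such that*

$$
\mathbb P\big(|\hat{\mathcal S}_\theta[f]-\mathcal S_\theta[f]|>\zeta\big)\le2\exp\Big(-\frac{K\zeta^4}{2592\,V^4}\Big).
$$

*Proof.* Since $\|\theta+ce_1\|\le3$, the variable $e^{-\omega_1}\Lambda(\omega,\theta+ce_1)$ is unbiased for $e^{\omega^\top y^k(\theta,c)}$ and has $L^2$ norm at most $e^{7\kappa\|\omega\|}$. Integrate it over $\omega$ and $c$ and take the real part. This gives independent unbiased estimates of the $K$ summands, each with $L^2$ norm at most $3V$.

Clip these estimates at $\pm18V^2/\zeta$, which changes each mean by at most $\zeta/2$. Hoeffding's inequality for their average gives the bound. ∎

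## 3 The screening rule and the cutoff functions

We need a function of polynomial cost that detects whether a residual is small. We first discard most coordinates, then build a cutoff on the remaining ones, and finally deal with the unknown diagonal entry.

For a trial vector $\theta$, the screening rule retains

$$
U(\theta)=\{1\}\cup\{j:\hat{\mathcal S}_\theta[y_j^2]\ge2\zeta\}. \tag{6}
$$

Given $\tau_0>0$, call class $k$ *regular* for $\theta$ if $\|y^k_{J\setminus U(\theta)}(\theta,c)\|\le\tau_0$ for all $c\in[-1,2]$.

**Lemma 3.1.** *If all estimates in (6) have error at most $\zeta$, then $|U(\theta)|\le u:=1+3R^2/\zeta$, and the fraction of irregular classes is at most $12d\zeta/\tau_0^2$.*

*Proof.* Every retained $j\ne1$ has $\mathcal S_\theta[y_j^2]\ge\zeta$, while $\sum_j\mathcal S_\theta[y_j^2]\le3R^2$. This proves the first claim.

Every discarded $j$ has $\mathcal S_\theta[y_j^2]\le3\zeta$. Since $y_j$ is affine in $c$, we have $\max_cy_j^2\le2\int_{-1}^2y_j^2\,dc$. Sum over the at most $2d$ indices in $J\setminus U(\theta)$ and apply Markov's inequality. ∎

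The direct cost bound for a product of one cutoff per coordinate is exponential in $|U|$. However, a residual has only boundedly many large coordinates, so the expansion of the product can be truncated.

**Lemma 3.2.** *Let $\tau,\zeta\in(0,1)$, $u\ge1$ and $|U|\le u$. There is a real function $\Phi_{U,\tau}$ of cost at most $(2u/\zeta)^{C(\kappa,\tau)}$ that is within $\zeta$, on $\|y\|\le R$, of a function $\Phi^*_{U,\tau}$ with values in $[0,1]$ satisfying*

$$
\Phi^*_{U,\tau}(y)=1\ \text{ if }\|y_U\|_\infty\le\tau,\qquad\Phi^*_{U,\tau}(y)=0\ \text{ if }\|y_U\|_\infty\ge2\tau.
$$

*Proof.* Put $T=\lceil R^2/\tau^2\rceil$ and $\zeta'=2^{-T-1}\zeta/u$, and define

$$
\chi(v)=\mathbb P\Big(\operatorname{Bin}\big(m,\sin^2(v/R)\big)\ge m\sin^2\big(3\tau/(2R)\big)\Big).
$$

By Hoeffding's inequality, we can choose $m=O_{\kappa,\tau}(\log(2u/\zeta))$ so that $\chi\le\zeta'$ for $|v|\le\tau$ and $\chi\ge1-\zeta'$ for $2\tau\le|v|\le R$. The function $\chi$ is a trigonometric polynomial with frequencies $2l/R$, $|l|\le m$, and coefficients bounded by one. Hence $\chi(y_j)$ has cost at most $(2m+1)e^{14\kappa m/R}$, and

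$$
\Phi_{U,\tau}(y)=\sum_{W\subseteq U,\ |W|\le T}(-1)^{|W|}\prod_{j\in W}\chi(y_j)
$$

has the stated cost.

By Bonferroni's inequalities, $\Phi_{U,\tau}$ differs from $\prod_{j\in U}(1-\chi(y_j))$ by at most the elementary symmetric polynomial of order $T+1$ in the numbers $\chi(y_j)$. At most $T$ of these numbers exceed $\zeta'$. The difference is therefore at most

$$
\sum_{r=0}^T\binom Tr(u\zeta')^{T+1-r}\le\zeta/2 .
$$

The product lies in $[0,1]$ and is within $\zeta/2$ of the required value on each of the two regions. Resetting it to these values there defines $\Phi^*_{U,\tau}$. ∎

The diagonal entries $c^k$ need not be clustered, which is why we integrate over $c$. By (4), integrating a bump function of $y_1$ gives class $k$ the weight $1/\sigma^k$. The next lemma corrects this weight to one without using further observations.

**Lemma 3.3.** *Let $\rho,\xi\in(0,1)$. There are an even probability density $\psi$ on $\mathbb R$ and a real function $F(c,v)$ with the following properties. The functions $\psi(y_1)$ and $F(c,y_1)$, $|c|\le2$, have cost at most $(2/\xi)^{C(\kappa,\rho)}$. For $\sigma\in[1,\kappa]$, $|c_0|\le2$ and $v=\sigma(c-c_0)$,*

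$$
\Big|\int_{\mathbb R}F(c,v)\,dc-1\Big|\le\xi,\qquad\int_{|v|>\rho}\big(|F(c,v)|+\psi(v)\big)\,dc\le\xi. \tag{7}
$$

*Proof.* Put $\alpha=8/\rho$ and $D=\lceil\kappa\log(1/\xi)\rceil$. For an even integer $m\ge D+2$, define

$$
\psi(v)=a_m\Big(\frac{\sin\alpha v}{\alpha v}\Big)^m,\qquad F(c,v)=\sum_{l=0}^{D-1}\binom D{l+1}\frac{c^l}{l!}\,\psi^{(l)}(v),
$$

where $a_m$ normalizes $\psi$. The $m$-th power is at least $\frac12$ when $|\alpha v|\le1/m$, so $a_m\le\alpha m$.

For $|v|\ge\rho$, apply Cauchy's estimate on the circle of radius $1/\alpha$ about $v$, where the sine has modulus less than $2$. This gives

$$
\frac{|\psi^{(l)}(v)|}{l!}\le\alpha^{l+1}m\Big(\frac{\rho}{2|v|}\Big)^m .
$$

In the same range, $|c|\le2+|v|\le3|v|/\rho$. The second integral in (7) is thus at most $4m(6\alpha)^D2^{-m}$. We choose $m=O_{\kappa,\rho}(\log(2/\xi))$ so that this is at most $\xi$.

Integrating the $l$-th term by parts $l$ times yields

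$$
\int_{\mathbb R}F(c,v)\,dc=\sum_{l=0}^{D-1}\binom D{l+1}(-1)^l\sigma^{-l-1}=1-(1-1/\sigma)^D,
$$

which is within $\xi$ of one.

Finally, the Fourier transform of $\psi$ is bounded by one and supported in $[-\alpha m,\alpha m]$. Each function $\psi^{(l)}(y_1)/l!$ therefore has cost at most $\alpha m\,e^{(1+7\kappa)\alpha m}$, and $F(c,y_1)$ has at most $4^D$ times this cost. ∎

## 4 An Algorithm for the cMGGMs

The algorithm uses three statistics. The first locates the patterns, the second measures their frequencies, and the third refines their values.

### 4.1 Estimation of the cluster values and proportions

Given $\varepsilon\in(0,1)$, put $Q=2d/\varepsilon$ and

$$
\tau_1=\frac\gamma8,\qquad\delta=\frac{\gamma}{32\kappa},\qquad\tau_0=\frac{\delta}{6\kappa},\qquad\eta=\frac{\varepsilon}{3L},\qquad\xi=\frac{\varepsilon\eta\tau_0^3}{5\kappa^2\sqrt d}.
$$

Take $\psi$ and $F$ from Lemma 3.3, with $\rho=2\delta$ and tolerance $\xi/(8\kappa)$. With $U=U(\theta)$, define

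$$
\begin{aligned}
A(\theta)&=\hat{\mathcal S}_\theta\big[\Phi_{U,\tau_0}(y)\,(\delta^2-\|y_U\|^2)\big],\\
H(\theta)&=\hat{\mathcal S}_\theta\big[\Phi_{U,\tau_1}(y)\,F(c,y_1)\big],\\
G_j(\theta)&=\hat{\mathcal S}_\theta\big[\Phi_{U,\tau_1}(y)\,\psi(y_1)\,y_j\big],\qquad j=1,\dots,p.
\end{aligned}
$$

On $\|y\|\le R$, the factors multiplying $\Phi$ are bounded by a number $B=Q^{O(1)}$, $B\ge1$, that depends on neither $U$ nor $\zeta$. We may therefore set

$$
\zeta=\frac{\xi\tau_0^2}{80Bd}
$$

in Lemmas 2.3, 3.1 and 3.2.

Let $\mathcal T$ be the set of trial vectors with entries in $(\xi/\sqrt d)\mathbb Z$. Rounding a pattern toward zero gives an element of $\mathcal T$ within distance $\xi$ of it.

> **Algorithm 1.** Estimation of the clustered structure at a node
>
> 1. For each $\theta\in\mathcal T$, compute $U(\theta)$ by (6), stopping with failure if $|U(\theta)|>u$. Accept $\theta$ if $A(\theta)\ge\xi$.
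> 2. Join accepted vectors at distance at most $4\delta$, and form the connected groups.
> 3. In each group, choose $\hat\theta$ minimizing $\|G(\theta)\|_\infty$ and put $\hat w=H(\hat\theta)$.
> 4. Return the pairs $(\hat\theta,\hat w)$ with $\hat w\ge2\eta$.

**Theorem 1.** *There is a constant $C=C(\kappa,\gamma)$ with the following property. Suppose that $N\ge3$, that (2) holds and that node $1$ is $\gamma$-clustered. Let $\varepsilon,\beta\in(0,1)$ and*

$$
K\ge(2d/\varepsilon)^C\log(p/\beta).
$$

*With probability at least $1-\beta$, the pairs $(\hat\theta^{(l)},\hat w_l)$ returned by Algorithm 1 correspond to distinct patterns $\theta^{(l)}$ such that*

$$
\max_l\|\hat\theta^{(l)}-\theta^{(l)}\|\le\varepsilon,\qquad\sum_l|\hat w_l-w(\theta^{(l)})|+\sum_{\text{other patterns }\theta}w(\theta)\le\varepsilon.
$$

*If every nonzero entry of every pattern is known to have modulus at least $\gamma$, the algorithm can be run in $K(pd/\varepsilon)^C$ operations. Here a random draw, or an evaluation of an elementary function or of (5), counts as one operation.*

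*Proof.* We proceed in four steps.

*Step 1: reduction to exact cutoffs.* The numbers $1/\xi$, $1/\zeta$ and $u$ are $Q^{O(1)}$, and so are the costs of all functions used. Consider all possible estimates, over all $\theta\in\mathcal T$, all $j$ and all sets $U$ with $|U|\le u$. The logarithm of their number is at most $Q^{O(1)}\log p$. By Lemma 2.3, for large $C$ they all have error at most $\zeta$ with probability at least $1-\beta$. We work on this event, which also covers the data-dependent choices made by the algorithm.

Replacing $\Phi$ by $\Phi^*$ changes any of the averages by at most $3B\zeta$. By Lemma 3.1, omitting any set of irregular classes then changes it by at most $36Bd\zeta/\tau_0^2$. Together with the sampling error, these changes total at most $\xi/2$. We make them freely below.

We also record one consequence of the gap. Suppose that $\|\theta-\theta^*\|\le2\delta$ for a pattern $\theta^*$, and let $k$ be regular with $\theta^k\ne\theta^*$. By Lemma 2.1(b), for every $c$ some $j\in J$ has

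$$
|y^k_j(\theta,c)|\ge\gamma/2-2\kappa\delta>2\tau_1 .
$$

Regularity forces $j\in U$. Hence

$$
\Phi^*_{U,\tau_0}\big(y^k(\theta,c)\big)=\Phi^*_{U,\tau_1}\big(y^k(\theta,c)\big)=0\qquad\text{for all }c. \tag{8}
$$

*Step 2: the accepted vectors.* Suppose that $\theta$ is farther than $2\delta$ from every pattern. For a regular class, (3) gives $\|y_J\|>2\delta$, so $\|y_U\|^2\ge4\delta^2-\tau_0^2\ge\delta^2$. Its integrand in $A$ is nonpositive, and thus $A(\theta)\le\xi/2$. Every accepted vector is therefore within $2\delta$ of a pattern. Since $8\delta<\gamma$, two accepted vectors lie in the same group exactly when they are near the same pattern.

Conversely, let $w(\theta^*)\ge\eta$, and let $\theta\in\mathcal T$ be the rounding of $\theta^*$. By (8), regular classes with other patterns contribute nothing.

Consider a class with pattern $\theta^*$. Wherever $\Phi^*_{U,\tau_0}>0$ we have $|y_1|<2\tau_0$, so (4) gives $\|y\|\le\kappa(\xi+2\tau_0)\le\delta/2$. Moreover, $\|y\|\le\tau_0$ whenever $|c-c^k|\le\tau_0/(2\kappa)$. The class therefore contributes at least

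$$
\tfrac34\delta^2\tau_0/\kappa\ge27\tau_0^3 .
$$

It follows that $A(\theta)\ge27\tau_0^3\eta-\xi/2\ge\xi$, so $\theta$ is accepted.

*Step 3: frequencies and values.* Let $\theta\in\mathcal T$ satisfy $\|\theta-\theta^*\|\le2\delta$, and let $\theta^k=\theta^*$. By (4), the set of $c$ with $|y_1|\le2\delta$ lies in $[-1,2]$. On this set $\|y\|\le4\kappa\delta=\tau_1$, so $\Phi^*_{U,\tau_1}=1$. Now (4), (7) and the evenness of $\psi$ give

$$
\Big|\int_{-1}^2\Phi^*_{U,\tau_1}F(c,y_1)\,dc-1\Big|\le\frac{\xi}{4\kappa},
$$

$$
\Big\|\int_{-1}^2\Phi^*_{U,\tau_1}\psi(y_1)\,y\,dc-\frac{C^k(\theta-\theta^*)}{\sigma^k}\Big\|_\infty\le\frac{(R+1)\xi}{8\kappa}\le\frac\xi2 .
$$

Put $\bar C=K^{-1}\sum_{k:\theta^k=\theta^*}C^k/\sigma^k$. Averaging over the classes and using (8), we obtain

$$
|H(\theta)-w(\theta^*)|\le\xi,\qquad\|G(\theta)-\bar C(\theta-\theta^*)\|_\infty\le\xi. \tag{9}
$$

Suppose that $w(\theta^*)\ge\eta$. The rounding of $\theta^*$ belongs to its group and has $\|G\|_\infty\le(\kappa+1)\xi$. The error $\Delta=\hat\theta-\theta^*$ of the chosen vector thus satisfies $\|\bar C\Delta\|_\infty\le3\kappa\xi$. It has at most $2d$ nonzero entries and $\Delta_1=0$, so

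$$
\frac\eta\kappa\|\Delta\|^2\le\Delta^\top\bar C\Delta\le3\kappa\xi\sqrt{2d}\,\|\Delta\|.
$$

Hence $\|\Delta\|\le\varepsilon$.

Since $\xi\le\eta$, (9) shows that every returned pair belongs to a pattern of frequency at least $\eta$, and that every pattern of frequency at least $3\eta$ is returned. Each of the at most $L$ patterns contributes at most $3\eta$ to the total frequency error. That error is therefore at most $\varepsilon$.

*Step 4: running time.* Under the additional hypothesis, every pattern has at most $\gamma^{-2}$ nonzero entries. We restrict $\mathcal T$ accordingly, leaving $(pQ)^{O(1)}$ trial vectors.

Each classwise estimate in Lemma 2.3 is then an explicit sum of $Q^{O(1)}$ integrals over at most three real variables. Their domains and densities have size $Q^{O(1)}$, and their frequencies satisfy $\|\omega\|=O(\log Q)$. Estimate each integral by one uniformly drawn point, independently across the classes. This preserves unbiasedness and a bound $Q^{O(1)}$ on the $L^2$ norm, which is all that the proof of Lemma 2.3 uses. ∎

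**Remark 1.** For $\varepsilon<\gamma/4$, grouping the $j$-th coordinates of the output gives the cluster values and proportions of the edge $(1,j)$ to accuracy $\varepsilon$. Replacing $\beta$ by $\beta/p$ gives the conclusion at all clustered nodes simultaneously. The proof assumes nothing beyond (2) about edges that do not meet the node.

### 4.2 Estimation of the shared edges without a gap

Step 1 of Algorithm 1 remains useful when the values are not separated.

**Theorem 2.** *Suppose that $N\ge3$, that (2) holds, and that for a known $M$*

$$
\sum_{j\ne1}|\Theta^k_{1j}-\Theta^{k'}_{1j}|\le M\qquad\text{for all }k,k'.
$$

*Let $\varepsilon,\beta\in(0,1)$. If $K\ge(2d)^{C(\kappa,M,\varepsilon)}\log(p/\beta)$, there is an estimate $\hat\theta$ with $\min_k\|\hat\theta-\theta^k\|\le\varepsilon$ with probability at least $1-\beta$. In particular, the edges at node $1$ whose value is common to all classes are estimated with total Euclidean error at most $\varepsilon$.*

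*Proof.* Set $\delta=\varepsilon/2$ and $\tau_0=\delta^2/(8\kappa^2(M+3))$. Keeping the $r$ largest entries of $\theta^k-\theta^1$ leaves a Euclidean error of at most $M/\sqrt r$. Choosing $r$ constant and rounding the kept entries, we cover the patterns by $(2d)^{O(1)}$ sets of diameter at most $\tau_0/(4\kappa)$. One of these sets contains a fraction at least $\eta=(2d)^{-O(1)}$ of the classes.

Define $\xi$, $\zeta$ and $A$ from these parameters as before, and return any accepted vector. The reduction to exact cutoffs and the rejection argument in Step 2 did not use the gap. Every accepted vector is thus within $2\delta=\varepsilon$ of a pattern.

It remains to show that some vector is accepted. Let $\theta$ be the rounding of a pattern in the set just chosen. Then $\|h\|_1\le M+3$ for every class and every $c$. For a regular class, $\Phi^*_{U,\tau_0}>0$ implies $\|y_J\|_\infty\le2\tau_0$, and (3) gives

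$$
\|y\|^2\le\kappa^2\|h\|^2\le2\kappa^2\tau_0(M+3)=\delta^2/4.
$$

All regular classes therefore contribute nonnegatively to $A$. As in Step 2, those in the chosen set contribute at least $\frac34\delta^2\tau_0/\kappa\ge\tau_0^3$ each. By Lemma 3.1 they make up a fraction at least $\eta/2$ of all classes. Hence $A(\theta)\ge\eta\tau_0^3/2-\xi/2\ge\xi$. ∎

## 5 Lower bounds and a sharp threshold

We now examine which features of these results are necessary. The lower bounds draw the class parameters independently from a prior. Put $n=N-1$. If $\mu^k$ is drawn from $\mathcal N_p(0,\kappa I-\Sigma^k/N)$, then the sample mean is $\mathcal N_p(0,\kappa I)$, independently of $\Sigma^k$ and of the contrasts. The data from a class then reduce to a $p\times n$ matrix $X$ with independent $\mathcal N_p(0,\Sigma^k)$ columns.

### 5.1 The degree and the clustered structure

The exponent in Theorem 1 must be at least of order $\log(1/\gamma)$, whatever fixed $N$ is used.

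**Proposition 3.** *Fix $N\ge2$, $m\ge1$ and an integer $r\ge3$ with $(r+2)/(r-2)\le\kappa$, and let $\gamma=r^{-m-2}$. Consider the families satisfying (2) whose nodes are all $\gamma$-clustered and whose union graph has degree at most $d$. For large $d$ and $p\ge2(d+1)$, finding the signs of all shared edges with probability $2/3$ requires*

$$
K\ge c\,d^{m/2}\log\lfloor p/(d+1)\rfloor ,
$$

*where $c=c(N,m,r)>0$. This holds even if all nonzero edges have modulus at least $\gamma$.*

*Proof.* Take zero means. In a block of $d+1$ nodes, draw a uniform path from $1$ to $2$ with $m$ interior nodes. Give its edges uniform signs, conditioned on their product being $s\in\{-1,1\}$. Let $W$ be its signed adjacency matrix, and put $\Sigma=(rI+W)/(r-2)$. Then (2) holds.

The determinant $D$ of $rI+W$ on the path does not depend on the signs, and $D\le r^{m+2}$ by Hadamard's inequality. All off-diagonal entries of $\Theta$ are integer multiples of $(r-2)/D\ge\gamma$, and $\Theta_{12}=(-1)^{m+1}s(r-2)/D$.

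For a fixed path, let $g$ be the difference between the likelihood ratios for $s=1$ and $s=-1$, relative to $N$ samples from $\mathcal N(0,\frac r{r-2}I)$. It is square integrable because $\|W\|<r$. It integrates to zero in the observations at any interior node, since deleting that node leaves uniform independent signs.

The functions $g$ for different interior sets are therefore orthogonal. Their average over all paths has squared norm at most $\|g\|_{L^2}^2/\binom{d-1}m$. The two laws of one class thus have total variation distance $t=O(d^{-m/2})$.

Use $b=\lfloor p/(d+1)\rfloor$ independent blocks with independent uniform labels $s$. Each label is misidentified with probability at least $\frac12(1-t)^K$. All labels are correct with probability at most $\exp(-\frac b2(1-t)^K)$. Success probability $2/3$ requires $(1-t)^K\le1/b$, which gives the claim. ∎

**Proposition 4.** *Let $p\ge N\ge2$. There are two priors supported on (2) that give the same law of the data but different values of $\mathbb E\,\Theta_{12}$. Hence, under (2) alone, $K^{-1}\sum_k\Theta^k_{12}$ has no uniformly consistent estimator as $K\to\infty$.*

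*Proof.* By adding an identity block, we may assume that $p=N$. Put $\partial_{ab}=\frac{1+\delta_{ab}}2\,\partial/\partial\Sigma_{ab}$ and $\mathcal D=\det(\partial_{ab})$. The characteristic function of $X$ is $\exp(-\frac12\operatorname{tr}\Sigma TT^\top)$. It is annihilated by $\mathcal D$, because $TT^\top$ has rank at most $n<p$.

The symmetric Cayley identity [14] states that

$$
\mathcal D(\det\Sigma)^s=\prod_{j=0}^{p-1}\Big(s+\frac j2\Big)\,(\det\Sigma)^{s-1}.
$$

Differentiating at $s=0$ and applying $\partial_{12}$ gives $\mathcal D\Theta_{12}=-2^{1-p}(p-1)!\,\Theta_{12}/\det\Sigma$.

Take a smooth nonzero $\varphi\ge0$ with compact support in $\{I\prec\Sigma\prec\kappa I,\ \Theta_{12}>0\}$. By integration by parts, $\mathcal D\varphi$ integrates the characteristic function to zero for every $T$, including $T=0$. It does not integrate $\Theta_{12}$ to zero. Its normalized positive and negative parts are the required priors. ∎

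### 5.2 A single clustered edge

Finally, suppose that the edge $(1,2)$ has a gap while the other edges are arbitrary. The answer is governed by Chebyshev's approximation error [15]

$$
E_n:=\min_{\deg P\le n}\ \max_{1\le x\le\kappa}\Big|\frac1x-P(x)\Big|=\frac{\kappa-1}{2\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n .
$$

Both bounds use the Gaussian integral

$$
\mathbb E\exp\Big(v^\top Xb+\tfrac12\operatorname{tr}ZX^\top X\Big)=\det(I-Z\otimes\Sigma)^{-1/2}\exp\Big(\tfrac12\sum_{m\ge0}(b^\top Z^mb)\,v^\top\Sigma^{m+1}v\Big), \tag{10}
$$

valid for complex vectors $v,b$ and small complex symmetric $Z$.

The lower bound starts from the duality between polynomial approximation and moment matching, as in [9, 13]. To make the error exponentially small, we also randomize the multiplicities of the eigenvalues.

**Lemma 5.1.** *Fix $n\ge1$ and $s_0\in(0,1)$. There is a number $a_0$ such that, for every integer $M\ge1$, there are priors $\pi_s$, $|s|\le s_0$, on matrices of a common order $O(M)$ satisfying (2), with two properties. Under $\pi_s$, we have $\Theta_{11}=a_0+sE_n$ almost surely. The laws of $X$ under any two of the priors have total variation distance at most $Ce^{-cM}$. The constants depend only on $n,\kappa,s_0$.*

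*Proof.* Put $q=n+2$. By the alternation theorem, there are distinct $\lambda_1,\dots,\lambda_q\in[1,\kappa]$ and nonzero numbers $\nu_l$ such that

$$
\sum_l|\nu_l|=1,\qquad\sum_l\nu_l/\lambda_l=E_n,\qquad\sum_l\nu_lP(\lambda_l)=0\quad\text{if }\deg P\le n. \tag{11}
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^q$ onto $\{x:\sum_lx_l=\sum_lx_l/\lambda_l=0\}$. For a sufficiently small $r\in(0,1]$,

$$
a(s,\omega)=|\nu|+s\nu+\Pi(\nu\odot\omega)
$$

is a probability vector whenever $|s|\le s_0$ and $\omega\in[-r,r]^q$. It satisfies $\sum_la_l/\lambda_l=a_0+sE_n$, where $a_0=\sum_l|\nu_l|/\lambda_l$.

Given integers $m_l\ge1$, take a matrix with eigenvalue $\lambda_l$ of multiplicity $2m_l$, such that the projection of $e_1$ onto this eigenspace has squared norm $a_l$. Conjugate it by a uniform orthogonal matrix fixing $e_1$, and call the result $\Sigma$. Then $\Theta_{11}=a_0+sE_n$. By (10), the pair $(X^\top e_1,X^\top X)$ has moment generating function

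$$
e^{\langle a,g\rangle}\prod_lx_l^{-m_l},\qquad x_l=\det(I-\lambda_lZ),\quad g_l=\tfrac12\lambda_lb^\top(I-\lambda_lZ)^{-1}b. \tag{12}
$$

As functions of $\lambda_l$, the quantities $x_l$, $(x_l-1)/\lambda_l$ and $x_lg_l$ are polynomials of degree at most $n$. Thus (11) gives

$$
\Pi\big(\nu\odot(x-\mathbf 1)\big)=\nu\odot(x-\mathbf 1),\qquad\langle\nu\odot x,g\rangle=0,\qquad\ell(x):=\sum_l\frac{\nu_lx_l}{\lambda_lE_n}=1 .
$$

The operator $\mathcal L=\partial_s+\sum_l(x_l-1)\partial_{\omega_l}$ therefore satisfies $\mathcal La=\nu\odot x$, and it annihilates $e^{\langle a,g\rangle}$.

We now choose the law of $(\omega,m)$. Regarding $x$ as a vector of free variables, define

$$
\varrho(s,\omega;x)=\prod_{l=1}^q\prod_{\pm}\Big(\Gamma\sum_jx_j\pm\big[(\omega_l+s)\ell(x)-sx_l\big]\Big)^M=\sum_\alpha\varrho_\alpha(s,\omega)\,x^\alpha .
$$

Take the constant $\Gamma$ so large that every linear factor has positive coefficients. Then $\varrho_\alpha\ge0$ and $|\alpha|=2qM$. With $\Gamma_0=q\Gamma$, we have $\varrho(s,\omega;\mathbf 1)=\prod_l(\Gamma_0^2-\omega_l^2)^M$.

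Put $I_M=\int_{-r}^r(\Gamma_0^2-t^2)^M\,dt$. Define $\pi_s$ by drawing $(\omega,\alpha)$ with density $I_M^{-q}\varrho_\alpha(s,\omega)$ and setting $m_l=2qM+2-\alpha_l\ge2$. The order of the matrix is always $4q(q-1)M+4q$. The resulting moment generating function is

$$
\mathcal M_s=I_M^{-q}\prod_lx_l^{-2qM-2}\int_{[-r,r]^q}\varrho\,e^{\langle a,g\rangle}\,d\omega .
$$

For $x$ as in (12), the bracket in $\varrho$ equals $\omega_l-s(x_l-1)$, so $\mathcal L\varrho=0$. We may therefore replace $\partial_s$ under the integral by $-\sum_l(x_l-1)\partial_{\omega_l}$. This writes $\partial_s\mathcal M_s$ as a signed sum of $4q$ terms, each an integral over a face $\omega_l=\pm r$ multiplied by $1$ or by $x_l$.

Multiplication by $x_l$ lowers $m_l$ by one in (12). Each term is thus the moment generating function of a positive measure. Evaluating at $Z=0$ and $b=0$ shows that its mass is

$$
\frac{(\Gamma_0^2-r^2)^M}{I_M}\le\frac1r\Big(\frac{\Gamma_0^2-r^2}{\Gamma_0^2-r^2/4}\Big)^M .
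$$

Integrating over $s$ and using the uniqueness of moment generating functions proves the bound for $(X^\top e_1,X^\top X)$. This pair is a maximal invariant of the orthogonal matrices fixing $e_1$. Given the pair, $X$ is uniform on its orbit under every $\pi_s$, so the same bound holds for $X$. ∎

**Theorem 5.** *Fix $N=n+1\ge2$ and $\gamma>0$. Assume only (2) and $|\Theta^k_{12}|\ge\gamma/2$ for all $k$. Let $w$ be the fraction of classes with $\Theta^k_{12}>0$.*

*(i) If $\gamma>2E_n$, then for every $\varepsilon>0$ there is $C=C(n,\kappa,\gamma,\varepsilon)$ such that $K\ge p^C$ classes suffice to estimate $w$ within $\varepsilon$ with probability at least $2/3$.*

*(ii) If $\gamma<2E_n$, there is $c=c(n,\kappa,\gamma)>0$ with the following property. For large $p$ and $K\le e^{cp}$, no test decides correctly with probability $2/3$ whether $\Theta^k_{12}=\gamma/2$ for all $k$ or $\Theta^k_{12}=-\gamma/2$ for all $k$.*

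*Proof.* (i) Choose $P(x)=\sum_{m=0}^np_mx^m$ with $p_n\ne0$ and with approximation error $E'<\min\{\gamma/2,1\}$. Put $v=(e^{\mathrm i\pi/4}e_1+e^{-\mathrm i\pi/4}e_2)/\sqrt2$ and $\Omega=v^\top P(\Sigma)v$. Then

$$
v^\top v=0,\qquad|\Omega|\le2,\qquad|\operatorname{Re}\Omega-\Theta_{12}|=|P(\Sigma)_{12}-\Theta_{12}|\le E'.
$$

According to the sign of $\Theta_{12}$, the number $\Omega$ lies in one of two fixed disjoint closed rectangles. Their complement is connected. Runge's theorem thus gives a polynomial $f$, independent of $p$, with $|f(\Omega)-\mathbf 1\{\Theta_{12}>0\}|\le\varepsilon/2$.

We claim that every power of $\Omega$ has an unbiased estimator based on the same $n$ columns. On $\mathbb C[x]/(x^n)$, consider the symmetric bilinear form $\langle x^a,x^{a'}\rangle=p_{a+a'+1}$, where $p_m=0$ for $m>n$. It is nondegenerate because $p_n\ne0$, and multiplication by $x$ is self-adjoint and nilpotent. In an orthonormal basis, this operator and the element $1$ become a nilpotent symmetric matrix $Z$ and a vector $b$ with $b^\top Z^mb=p_{m+1}$.

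Apply (10) to $(sb,tZ)$, for which the determinant equals one. Comparing the coefficients of $s^{2r}t^j$ and summing over $j$ gives

$$
\Omega^r=\frac{2^rr!}{(2r)!}\,\mathbb E\Big[(v^\top Xb)^{2r}\sum_{j=0}^{r(n-1)}\frac{(\frac12\operatorname{tr}ZX^\top X)^j}{j!}\Big].
$$

Hence $f(\Omega)$ has an unbiased estimator that is a polynomial of bounded degree in the entries of $X$, with coefficients of total modulus $p^{O(1)}$. Its variance is $p^{O(1)}$. Average its real part over the classes and apply Chebyshev's inequality.

(ii) Let $s=\pm\gamma/(2E_n)$. Draw independent blocks $\Sigma'\sim\pi_s$ and $\Sigma''\sim\pi_{-s}$ from Lemma 5.1, with $M$ of order $p$, and fill the remaining dimensions with an identity block. Rotate the two distinguished coordinates through $45^\circ$ and label them $1$ and $2$. Then

$$
\Theta_{12}=\tfrac12(\Theta'_{11}-\Theta''_{11})=sE_n=\pm\gamma/2 .
$$

For $K$ independent classes, the two laws of the data have total variation distance at most $2KCe^{-c'p}$ with $c'>0$. This tends to zero if $K\le e^{c'p/2}$. ∎

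**Remark 2.** Part (ii) concerns an edge that is exactly the same in every class. It shows that, for every fixed $N$, Theorem 2 fails without the bound on the differences. It also shows that Theorem 1 needs its hypothesis on the other edges at the node.

## 6 Conclusion

Clustered structure allows the number of classes to replace the sample size within a class. At a clustered node, three observations per class and polynomially many classes give the cluster values and proportions to any accuracy, for any gap and any degree. If only one edge has a gap, polynomially many classes suffice when $\gamma>2E_{N-1}$, and exponentially many are needed when $\gamma<2E_{N-1}$. With no clustering, the distribution of an edge is not identifiable.

These results concern values and frequencies rather than the memberships of individual classes, and they do not analyze the estimator penalized by (1). The exponent in Theorem 1 is large, so Algorithm 1 is not proposed as a practical solver. Its optimal value remains open, as does the question of whether two observations per class suffice.

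## References

[1] H. Wang, Y. Liu, Y.-J. Liu. A semismooth Newton-based proximal augmented Lagrangian method for joint estimation of multiple Gaussian graphical models with clustered structure. arXiv:2606.14041, 2026.

[2] P. Danaher, P. Wang, D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76, 2014.

[3] J. Guo, E. Levina, G. Michailidis, J. Zhu. Joint estimation of multiple graphical models. *Biometrika* 98, 2011.

[4] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[5] J. Honorio, T. Jaakkola, D. Samaras. On the statistical efficiency of $\ell_{1,p}$ multi-task learning of Gaussian graphical models. arXiv:1207.4255.

[6] N. Tran, O. Abramenko, A. Jung. On the sample complexity of graphical model selection from non-stationary samples. arXiv:1701.04724.

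[7] Q. Zhang, Y. Zheng, J. Honorio. Meta learning for support recovery in high-dimensional precision matrix estimation. arXiv:2006.12598.

[8] I. Botosaru, J. L. Powell. Moments of random coefficients in short panels. arXiv:2608.31085, 2026.

[9] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[10] T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.

[11] D. J. Finney. On the distribution of a variate whose logarithm is normally distributed. *Suppl. J. R. Stat. Soc.* 7, 1941.

[12] A. Wigderson, A. Yehudayoff. Population recovery and partial identification. *Proc. FOCS*, 2012.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[14] S. Caracciolo, A. D. Sokal, A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Adv. Appl. Math.* 50, 2013.

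[15] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.
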